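# There and Back Again: The Exact Cost of Double-Word Summation in Precision-Independent Add–Multiply Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of double-word (DW) arithmetic depends largely on its operation count. We determine the minimum count for summation. Our model consists of straight-line programs of additions, subtractions, multiplications and FMAs, with dyadic constants independent of the precision. The arithmetic is binary, rounds to nearest with unit roundoff $u$, and has unbounded exponents. In this model, reducing $n\ge3$ floating-point numbers to two, with error $O(u^2)$ times the sum of their magnitudes, takes exactly $5n-4$ operations. Cascaded TwoSum uses $7n-8$. For $n\ge2$ DW numbers the minimum is $6n-4$, or $6n-1$ if the result must have bounded overlap, so the classical 11-operation addition is optimal. Adding two DW numbers with *relative* error $O(u^2)$ takes exactly 15 operations before normalization. We obtain a normalized 18-operation addition with the bound $3u^2+O(u^3)$ that the 20-operation Madd has for moderately overlapping inputs. The lower bounds are asymptotic in the precision and hold even if $O(u^2)$ is relaxed to $o(u)$. As an application, complex DW multiplication drops from 42 to 30 operations, with an error bound of the same form.

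## 1 Introduction

On processors with slow FP64 arithmetic, a pair of FP32 numbers can be a faster substitute. Stloukal and Jézéquel [1] recently analysed complex arithmetic on such pairs. They compare three additions: the sloppy algorithm with 11 operations, and the accurate algorithm and Madd with 20 each [2, 4, 5, 6]. Following Yang et al. [7], they save further operations by skipping normalizations. Their CPU timings are nearly proportional to the operation counts, which raises the question of how low these counts can go.

All three additions are built from TwoSum [3], as are the compensated summation Sum2 [8] and the branch-free form of pair arithmetic [9]. An exhaustive computer search has shown that the six operations of TwoSum are minimal among programs of additions and subtractions [10]. We know of no corresponding result for DW addition or for sums of arbitrary length.

This paper answers the question for summation. Below, $S=\sum X_j$ is the exact sum, and a program returns two floating-point numbers with sum $Z=z_h+z_\ell$. DW inputs are written $X_j=h_j+\ell_j$.

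**Theorem 1.1.** *Consider straight-line programs of additions, subtractions, multiplications and FMAs with precision-independent dyadic constants, as defined in Section 2.3. For fixed $n$ and $u\to0$, the minimum operation counts are as follows.*

| | Inputs | Requirement | Previous count | Minimum |
|---|---|---|---|---|
| (a) | $n\ge3$ floating-point numbers | $\lvert Z-S\rvert=O(u^2)\sum\lvert X_j\rvert$ | $7n-8$ | $\mathbf{5n-4}$ |
| (b) | $n\ge2$ normalized DW numbers | the same error bound | $8n-8$ | $\mathbf{6n-4}$ |
| (c) | as in (b) | (b), and $\lvert z_\ell\rvert=O(u)\sum(\lvert h_j\rvert+\lvert\ell_j\rvert)$ on all inputs, normalized or not | $8n-5$ | $\mathbf{6n-3}$ |
| (d) | as in (b) | (b), and $\lvert z_\ell\rvert=O(u)\lvert z_h\rvert$ | $8n-5$ | $\mathbf{6n-1}$ |
| (e) | two normalized DW numbers | $\lvert Z-S\rvert=O(u^2)\lvert S\rvert$ | $17$ | $\mathbf{15}$ |
| (f) | as in (e) | (e), with the output produced by a final error-free FastTwoSum | $20$ | $\mathbf{18}$ |

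*The minima are attained with additions and subtractions alone. They are unchanged if $O(u^2)$ is replaced by $o(u)$.*

The previous counts are the best known to us in this model. They come from Sum2, pair arithmetic and Madd. Our contributions are the following.

- We replace a cascade of TwoSum operations by a forward and a backward pass, and prove that the backward pass splits the computed sum exactly.
- We give an 18-operation accurate addition that tolerates overlapping inputs, and a 9-operation addition that discards inherited overlap.
- We develop a lower-bound method that applies to programs of any length and needs no computer search.
- We reduce the cost of complex DW multiplication and division. We do not claim optimality for these two operations.

Section 2 fixes the notation and the model. Sections 3 and 4 prove the upper bounds of Theorem 1.1, and Section 5 proves the lower bounds. Section 6 treats complex arithmetic, Section 7 reviews related work, and Section 8 concludes.

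## 2 Notation and preliminaries

### 2.1 Notation

Let $\mathbb F$ be the set of binary floating-point numbers of precision $p\ge6$ with unbounded exponents. Let $u=2^{-p}$, and let $\mathrm{RN}$ denote rounding to nearest with ties to even. For real $\sigma\ne0$, put $\mathrm{ulp}(\sigma)=2u\,2^{\lfloor\log_2|\sigma|\rfloor}$. The error $|\mathrm{RN}(\sigma)-\sigma|$ is at most $\mathrm{ulp}(\sigma)/2$, hence at most $u|\sigma|$ and at most $u|\mathrm{RN}(\sigma)|$. Moreover,

$$|\mathrm{RN}(\sigma)-\sigma|\le|f-\sigma|\qquad\text{for every } f\in\mathbb F. \tag{1}$$

For nonzero $x\in\mathbb F$, $\mathrm{uls}(x)$ is the largest power of two of which $x$ is an integer multiple. Thus $|x|<2^p\,\mathrm{uls}(x)$.

A pair $(x_h,x_\ell)$ is *normalized* if $x_h=\mathrm{RN}(x_h+x_\ell)$. It has *overlap* at most $o$ if $|x_\ell|\le ou|x_h|$. In error bounds for $n$ terms we assume $nu\le1/2$, and $\lesssim$ denotes inequality up to a factor $1+O(nu)$.

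### 2.2 Error-free transformations (EFTs)

We use the following standard facts [17]. The error of a floating-point addition belongs to $\mathbb F$. By Sterbenz's lemma, $x-y\in\mathbb F$ whenever $x,y\in\mathbb F$ and $y/2\le x\le2y$. The algorithm $\mathrm{TwoSum}(a,b)$ computes

$$t=\mathrm{RN}(a+b),\quad b'=\mathrm{RN}(t-a),\quad a'=\mathrm{RN}(t-b'),\quad w=\mathrm{RN}\bigl(\mathrm{RN}(a-a')+\mathrm{RN}(b-b')\bigr),$$

and returns $(t,w)$ with $t+w=a+b$. The algorithm $\mathrm{FastTwoSum}(x,y)$ returns $s=\mathrm{RN}(x+y)$ and $\mathrm{RN}(y-\mathrm{RN}(s-x))$.

**Lemma 2.1** ([2], [11, Lemma 2.6]). *Let $x,y\in\mathbb F$, with $y=0$ or $x\in\mathrm{ulp}(y)\mathbb Z$. Then $\mathrm{RN}(x+y)-x\in\mathbb F$, and $\mathrm{FastTwoSum}(x,y)$ is error-free.*

The hypothesis holds in particular when $|x|\ge|y|$.

### 2.3 Programs

A *program* is a fixed sequence of operations $\mathrm{RN}(\pm PQ\pm R)$. Each operand is an input, an earlier result, or a dyadic rational constant. Neither the sequence nor the constants depend on $p$. Two of the variables are the outputs.

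An addition, a subtraction, a multiplication and an FMA each count as one operation. Comparisons, absolute values, divisions and constants such as $2^p$ are excluded. The additions and the FMA-based multiplications analysed in [1] are all programs in this sense.

## 3 Summation of double-word numbers

### 3.1 Validity of the backward step

The second and third operations of TwoSum split the rounded sum exactly into two parts. We show that this remains true if the rounded sum is replaced by a coarser rounding, and that the step can then be iterated.

Call $r$ a *coarsening* of a real number $\sigma$ if there is a power of two $h$ such that $r\in h\mathbb Z$ and $|r-\sigma|<h$.

**Lemma 3.1.**

1. *$\mathrm{RN}(\sigma)$ is a coarsening of $\sigma$.*
2. *A coarsening of a coarsening of $\sigma$ is a coarsening of $\sigma$.*
3. *A coarsening of a floating-point number is a floating-point number.*

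*Proof.* For the first claim, take $h=\mathrm{ulp}(\sigma)$, or any $h$ if $\sigma=0$.

For the second, let $r\in h\mathbb Z$ and $s\in k\mathbb Z$, with $|r-s|<h$ and $|s-\sigma|<k$. If $k\ge h$, then $r=s$. Otherwise $|r-s|\le h-k$, so $|r-\sigma|<h$.

For the third, let $b\in\mathbb F$, $r\in h\mathbb Z$ and $|r-b|<h$. If $b\in h\mathbb Z$, then $r=b$. Otherwise $|b|<2^{p-1}h$, so $|r|\le2^{p-1}h$ and $r\in\mathbb F$. ∎

**Lemma 3.2.** *Let $a,b,r\in\mathbb F$, where $r$ is a coarsening of $a+b$, and let $t=\mathrm{RN}(r-a)$. Then $r-t$ is a coarsening of $a$. In particular, $r-t\in\mathbb F$.*

*Proof.* If $r-a\in\mathbb F$, then $r-t=a$. Assume $r-a\notin\mathbb F$. Then $r$ and $a$ are nonzero, and we put $h=\mathrm{uls}(r)$ and $g=\mathrm{uls}(a)$.

We have $|(r-a)-b|<h$. If $h\le g$, then $r-a\in h\mathbb Z$ is a coarsening of $b$ and belongs to $\mathbb F$, a contradiction. Hence $h\ge2g$.

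Let $q=\mathrm{ulp}(r-a)$. From $|r-a|<2^{p+1}h$ we get $q\le2h$. Since $r-a$ lies in $g\mathbb Z$ but not in $\mathbb F$, we also get $q\ge2g$. With $\mu=\min(h,q)$, it follows that

$$r-t\in\mu\mathbb Z,\qquad |(r-t)-a|\le q/2\le\mu .$$

Finally, $\mu\ge2g$ gives $a\notin\mu\mathbb Z$, so $|(r-t)-a|<\mu$. ∎

### 3.2 Algorithms

> **Algorithm 1: SplitSum$(x_1,\dots,x_n)$**
>
> 1. $s_1\leftarrow x_1$; for $j=2,\dots,n$: $s_j\leftarrow\mathrm{RN}(s_{j-1}+x_j)$
> 2. $r_n\leftarrow s_n$
> 3. for $j=n,\dots,2$: $t_j\leftarrow\mathrm{RN}(r_j-s_{j-1})$, $\ r_{j-1}\leftarrow\mathrm{RN}(r_j-t_j)$
> 4. $t_1\leftarrow r_1$; return $(s_n,t_1,\dots,t_n)$

> **Algorithm 2: DWSum$(h_1,\ell_1,\dots,h_n,\ell_n)$**
>
> 1. $v\leftarrow$ left-to-right floating-point sum of $\ell_1,\dots,\ell_n$
> 2. $g\leftarrow h_1$ or, in the *reset variant*, $g\leftarrow\mathrm{RN}(h_1+v)$
> 3. $(z_h,t_1,\dots,t_n)\leftarrow\mathrm{SplitSum}(g,h_2,\dots,h_n)$
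> 4. $z_\ell\leftarrow$ left-to-right floating-point sum of $\mathrm{RN}(h_1-t_1),\dots,\mathrm{RN}(h_n-t_n),v$
> 5. return $(z_h,z_\ell)$

Algorithm 1 takes $3n-3$ operations. Algorithm 2 takes $6n-4$, and its reset variant takes $6n-3$. For floating-point inputs, $v$ is omitted and $5n-4$ operations remain.

### 3.3 Error analysis

**Theorem 3.3.** *Algorithm 1 (SplitSum) satisfies $t_1+\dots+t_n=s_n$ exactly, and*

$$\Delta:=\sum_j|x_j-t_j|\lesssim(n+1)u\sum_j|x_j| .$$

*For $n=2$, we also have $\Delta\le3u|s_2|$.*

*Proof.* We show by downward induction that $r_j$ is a coarsening of $s_j$. This is clear for $j=n$. If it holds for $j$, then $r_j$ is a coarsening of $s_{j-1}+x_j$ by Lemma 3.1. Lemma 3.2 shows that $r_{j-1}=r_j-t_j$ exactly, and that this number is a coarsening of $s_{j-1}$. The sum of the $t_j$ therefore telescopes to $s_n$.

Put $H=\sum|x_j|$, $\alpha_j=s_j-s_{j-1}-x_j$ and $\beta_j=r_j-s_j$. Then $\sum_{j\ge2}|\alpha_j|\lesssim(n-1)uH$ and $\beta_n=0$. For $j\ge2$,

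$$r_j-s_{j-1}=x_j+\alpha_j+\beta_j=t_j+\beta_{j-1}.$$

Since $t_j$ is the rounded value of this number, $|\beta_{j-1}|\le u(|x_j|+|\alpha_j|+|\beta_j|)$. Summing gives $\sum|\beta_j|\lesssim uH$. As $t_1=x_1+\beta_1$,

$$\Delta\le\sum|\alpha_j|+2\sum|\beta_j|\lesssim(n+1)uH .$$

For $n=2$, inequality (1) with $f=x_2$ gives $|\beta_1|\le|\alpha_2|\le u|s_2|$. ∎

**Theorem 3.4.** *For arbitrary floating-point inputs, let $H=\sum|h_j|$ and $\Lambda=\sum|\ell_j|$. Both variants of Algorithm 2 (DWSum) satisfy*

$$|Z-S|\lesssim(n+1)u\bigl(2\Lambda+(n+2)uH\bigr).$$

*The reset variant also satisfies $|z_\ell|\lesssim(4n+1)u(H+\Lambda)$.*

*Proof.* By Theorem 3.3,

$$S-z_h=\sum(h_j-t_j)+\sum\ell_j .$$

The algorithm evaluates the right-hand side with at most $n+1$ roundings per term. Since $|g-h_1|\lesssim\Lambda+uH$, Theorem 3.3 gives $\sum|h_j-t_j|\lesssim\Lambda+(n+2)uH$. The error bound follows.

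In the reset variant, $z_h$ is a floating-point sum of all $2n$ inputs, so $|S-z_h|\lesssim(2n-1)u(H+\Lambda)$. It remains to use $|z_\ell|\le|S-z_h|+|Z-S|$. ∎

For normalized inputs $\Lambda\le uH$, so Theorem 3.4 gives the upper bounds (a)–(c). For $n=2$, the reset variant is a 9-operation addition whose low word is $O(u)$ times the size of its input words, however much these overlap. The next proposition gives (d).

**Proposition 3.5.** *Let $n$ be fixed and the inputs normalized. Then $(\sigma,\lambda)=\mathrm{FastTwoSum}(z_h,z_\ell)$ satisfies $|\lambda|\le2u|\sigma|$ and $|\sigma+\lambda-S|=O(u^2)H$.*

*Proof.* Let $\alpha=\sigma-z_h-z_\ell$ and $q=\mathrm{RN}(\sigma-z_h)=\mathrm{RN}(z_\ell+\alpha)$. By (1), $|z_\ell-q|\le2|\alpha|\le2u|\sigma|$, so $|\lambda|\le2u|\sigma|$. If $|z_h|\ge|z_\ell|$, the transformation is error-free. Otherwise it changes the value by $|\alpha+\lambda|\le3u|\sigma|\le6u|z_\ell|$, and $z_\ell=O(u)H$ by the preceding proof. ∎

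The backward pass needs the stored partial sums. To limit storage, one can process floating-point inputs in blocks of $m$, prepend the running high word to each block, and accumulate the low words. This costs $5+2/m$ operations per term and uses $O(m)$ registers.

## 4 Accurate double-word addition with overlapping inputs

### 4.1 Algorithm

Madd computes two rounding errors separately: that of adding the low words, and that of adding their sum to the high part. A backward pass approximates their total directly.

> **Algorithm 3: BackAdd$(x_h,x_\ell,y_h,y_\ell)$**, with $a=x_\ell$ and $b=y_\ell$
>
> 1. $(s,s_\ell)\leftarrow\mathrm{TwoSum}(x_h,y_h)$
> 2. $t\leftarrow\mathrm{RN}(a+b)$; $\ z\leftarrow\mathrm{RN}(s+t)$; $\ r\leftarrow\mathrm{RN}(z-s)$
> 3. $b'\leftarrow\mathrm{RN}(r-a)$; $\ a'\leftarrow\mathrm{RN}(r-b')$
> 4. $d_a\leftarrow\mathrm{RN}(a-a')$; $\ d_b\leftarrow\mathrm{RN}(b-b')$; $\ w\leftarrow\mathrm{RN}(d_a+d_b)$
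> 5. $e\leftarrow\mathrm{RN}(w+s_\ell)$
> 6. return $\mathrm{FastTwoSum}(z,e)$

The pair $(z,e)$ costs 15 operations, and the whole algorithm costs 18.

### 4.2 Error analysis

**Theorem 4.1.** *Assume that $p\ge6$ and that both inputs have overlap at most $1/(16u)$. Then the final FastTwoSum of Algorithm 3 (BackAdd) is error-free, and*

$$|Z-S|\le\frac{3u^2}{1-4u}\,|S| .$$

*Proof.* Let $m=\max(|x_h|,|y_h|)$, so that $|a|,|b|,|t|\le m/8$. Either $|s|\ge m/2$, or Sterbenz's lemma gives $s_\ell=0$ and $s\in\frac12\mathrm{ulp}(m)\mathbb Z$. This has two consequences.

- The number $s$ is a multiple of $\mathrm{ulp}(t)$ if $t\neq0$, and of $\mathrm{ulp}(a)$ if $a\ne0$.
- If $s_\ell\ne0$, then $|a|,|b|,|t|\le|s|/4$.

By Lemma 2.1, $r=z-s$. With $\rho=a+b-r$, we therefore have $S=z+\rho+s_\ell$.

*Case 1: $s+t\in\mathbb F$.* Here $r=t$, so lines 3 and 4 complete $\mathrm{TwoSum}(a,b)$ and $w=\rho$.

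If $s_\ell=0$, then $z+e=S$. Either $e=0$, or $z\in\mathrm{ulp}(t)\mathbb Z$ and $|e|\le\mathrm{ulp}(t)/2$. Lemma 2.1 thus applies to line 6.

If $s_\ell\ne0$, then $|w+s_\ell|\le u(|t|+|s|)\le\frac53u|z|$. Line 6 is error-free, the error is at most $\frac53u^2|z|$, and $|S|\ge(1-\frac53u)|z|$.

*Case 2: $s+t\notin\mathbb F$.* Scale the inputs so that $\mathrm{ulp}(s+t)=1$. Then $z\in\mathbb Z$, $|z|\ge1/(2u)$ and $|t-r|\le\frac12$. Since $s+t$ is a multiple of $\mathrm{ulp}(t)$ but not an integer, $\mathrm{ulp}(t)\le\frac12$. Hence $|\rho|\le\frac34$.

We first check that $a'=r-b'$. If $s\in\mathbb Z$, then $r$ is a coarsening of $a+b$ and Lemma 3.2 applies. Otherwise $a=0$ or $\mathrm{ulp}(a)\le\frac12$. One of $|s|,|t|$ is at least $2^{p-2}$, so $s$ and $r$ lie in $\frac12\mathbb Z$. Lemma 2.1 then applies to $(r,-a)$.

It follows that $a-a'=b'-(r-a)$ is the error of a floating-point addition, so $d_a=a-a'$. By (1) with $f=b$, we have $|d_a|\le|\rho|$. Also $b-b'=\rho-d_a$.

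Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the rounding errors made in computing $d_b,w,e$. Then

$$d_a+d_b=\rho+\varepsilon_1,\qquad|\varepsilon_1|\le u,\qquad|\varepsilon_2|\le u/2,\qquad|w|\le1 .$$

If $s_\ell\neq0$, then $|t|\le|s|/4$ gives $\mathrm{ulp}(s)\in\{\frac12,1,2\}$. Thus in all cases $|s_\ell|\le1$, $|\varepsilon_3|\le u$ and $|e|\le2<|z|$. Line 6 is error-free, and

$$Z-S=\varepsilon_1+\varepsilon_2+\varepsilon_3,\qquad|S|\ge|z|-\tfrac74\ge(1-4u)|z| .$$

It remains to prove $|Z-S|\le3u^2|z|$, for which $|Z-S|\le3u/2$ suffices.

If $s_\ell=0$, then $\varepsilon_3=0$ and we are done. Assume $s_\ell\ne0$. Then $|b|\le|s+t|/3$, so $|r-a|=|b-\rho|<2^{p-1}$. Hence $|d_a|\le\frac14$, $|b-b'|\le1$ and $|\varepsilon_1|\le u/2$.

*Case 2a: $\mathrm{ulp}(s)=2$.* Here $|z|\ge3/(4u)$, so $|Z-S|\le2u\le3u^2|z|$.

*Case 2b: $\mathrm{ulp}(s)=\frac12$.* Here $|s_\ell|\le\frac14$ and $\mathrm{ulp}(t)\le\frac18$. Hence $|\rho|\le\frac9{16}$, $|w|\le\frac34$ and $|\varepsilon_3|\le u/2$.

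*Case 2c: $\mathrm{ulp}(s)=1$.* We are done if $\varepsilon_1=0$. We are also done if $d_a=0$, because then $\varepsilon_2=0$. Assume that both are nonzero. Since $|s_\ell|\le\frac12$, it suffices to show $|w|\le\frac12$, which gives $|\varepsilon_3|\le u/2$.

As $r-a\notin\mathbb F$, the integer $r$ is nonzero. By symmetry, let $r\ge1$. Sterbenz's lemma gives $|r-a|>\frac12$, so $b'\in u\mathbb Z$. As $b-b'\notin\mathbb F$, we get $b\notin u\mathbb Z$, so $|b|\le\frac12-\frac u2$. Then $|r-a|<2$, which forces $a\notin2u\mathbb Z$ and $|a|\le1-u$. Consequently $t<\frac32$, so $r=1$ and $t\ge\frac12$. We obtain

$$\tfrac12-\tfrac u4\le a+b\le\tfrac32-\tfrac{3u}2. \tag{2}$$

In particular $0<a<1$, so $|d_a|\le u/2$. The upper bound in (2) gives $w\le\frac12$.

Suppose $w<-\frac12$. Because ties go to even, $d_a+d_b<-\frac12-\frac u2$. Hence $d_b<-\frac12$, which in turn requires $b-b'<-\frac12-\frac u2$. On the other hand, (2) gives $b-b'\ge-\frac12-\frac u4-d_a$. Together these imply

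$$-\tfrac12-\tfrac{3u}4\le b-b'<-\tfrac12-\tfrac u2,\qquad d_b=-\tfrac12-u,\qquad\tfrac u4<d_a<\tfrac u2 .$$

Neither $b-b'$ nor $d_a=a+b'-1$ lies in $\frac u2\mathbb Z$, so neither $b$ nor $a$ does. Thus $|a|,|b|\le\frac14-\frac u4$, contradicting (2). ∎

This proves the upper bounds (e) and (f).

## 5 Lower bounds on the operation count

We fix a program that meets one of the requirements of Theorem 1.1 with $o(u)$ in place of $O(u^2)$. It is enough that it does so along an infinite sequence of precisions, and $p$ always denotes a large member of that sequence.

We run the program on inputs where each operation either is exact or absorbs a small perturbation completely. To survive, the perturbation must reach an output through variables that would otherwise be zero. We then count the operations needed to provide such routes.

### 5.1 Reduction to linear programs

A *linear program* has operations $\mathrm{RN}(\alpha P+\beta R)$, where $P,R$ are inputs or earlier results and $\alpha,\beta$ are fixed dyadic rationals.

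**Lemma 5.1.** *There is a linear program with no more operations that meets the same requirement, provided ties are broken suitably on each input.*

*Proof.* Let $c_v$ be the exact value of the variable $v$ when all inputs are zero. For large $p$, every $c_v$ belongs to $\mathbb F$. Fix such a $p$, and multiply a given input vector by a power of two $\tau\to0$.

We claim that eventually $v=c_v$ if $c_v\ne0$, and that $v=O(\tau)$ otherwise. Proceed by induction, with $v=\mathrm{RN}(\pm PQ\pm R)$.

- If $c_v\ne0$, the argument is $c_v+O(\tau)$ and rounds to $c_v$.
- If $c_v=0$ and $c_R\ne0$, all three operands are constant and $v=0$.
- If $c_v=c_R=0$, we may assume $c_P=0$. The argument is then $\pm c_QP\pm R+O(\tau^2)$.

Both outputs have $c_v=0$, since otherwise $Z$ would be constant or have a nonzero limit, contradicting its accuracy.

Keep the variables with $c_v=0$ and drop the terms $O(\tau^2)$. This defines a linear program independent of $p$ and of the input. Along a subsequence, the values $v/\tau$ converge to the values of a run of this program with some choice of ties. All requirements are homogeneous non-strict inequalities, so they pass to the limit. ∎

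The choice of ties plays no role below. We call the inputs and results *nodes*, and the results *gates*. The *parents* of a gate are its distinct operands with nonzero total coefficient.

In exact arithmetic, each node $v$ is a linear form $L_v$ in the *variables* $x_1,\dots,x_n$. For DW inputs, the variables are the high words, and the low words are assigned the form zero. We use the following terms.

- A node is *null* if $L_v=0$. A path is null if all its nodes are.
- The *direction* of a non-null node is $L_v$ up to a nonzero factor.
- A gate is *proper* if it has two parents with linearly independent forms.
- A node *vanishes at* $\xi$ if $L_v(\xi)=0$.

A proper gate and its parents have three different directions. Any other non-null gate has the direction of a parent. Hence every direction that occurs is that of a variable or of a proper gate.

A dyadic point of a rational subspace is *generic* if every node that vanishes there vanishes on the whole subspace. Generic points are dense in the subspace.

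On any fixed dyadic input, the program runs exactly for large $p$. Its accuracy therefore implies

$$L_{z_h}+L_{z_\ell}=\Phi:=x_1+\dots+x_n .$$

### 5.2 Test inputs

A *test* $(\xi,w)$ consists of a dyadic point $\xi\ne0$ and an input node $w$ that vanishes at $\xi$. Consider the paths from $w$ to $v$ all of whose nodes vanish at $\xi$. Let $W_v$ be the sum, over these paths, of the products of their coefficients. The test is *passed* if

$$W_{z_h}+W_{z_\ell}=1 .$$

**Lemma 5.2.** *Set the variables to $\xi$ and the low words to zero. Then replace $w$ by $\epsilon=cu$, where $c$ is a sufficiently small fixed power of two. For large $p$, a node $v$ has the value $\epsilon W_v$ if it vanishes at $\xi$, and $L_v(\xi)$ otherwise. If the error on this input is $o(u)$, the test is passed.*

*Proof.* By induction, the argument of a gate is $L_v(\xi)+\gamma\epsilon$, where $\gamma$ is a dyadic number independent of $p$ and $c$. If $L_v(\xi)=0$, then $\gamma=W_v$ and the operation is exact for large $p$. Otherwise $L_v(\xi)\in\mathbb F$, and we choose $c$ so that $|\gamma|\epsilon<u|L_v(\xi)|/2$. The argument then rounds to $L_v(\xi)$.

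The error is therefore a constant plus $cu(W_{z_h}+W_{z_\ell}-1)$. It can be $o(u)$ only if both terms are zero. ∎

The test input is normalized when $w$ is a variable, or a low word whose high word is nonzero at $\xi$. All such tests are therefore passed.

**Lemma 5.3.** *Let $n\ge2$, let $z_\ell$ be null, and let $L_{z_h}=\Phi$. Suppose that the test $(\xi,x_i)$ is passed and that $\Phi(\xi)\ne0$.*

1. *Some proper gate vanishes at $\xi$ although its parents do not.*
2. *If $\xi$ is generic in the hyperplane $x_i=0$, some proper gate has direction $x_i$. Moreover, some null gate $d_i$ has two parents of direction $x_i$ and a null path to $z_\ell$.*

*Proof.* Since $z_h$ does not vanish at $\xi$, we have $W_{z_\ell}=1$.

Suppose the first claim fails. We show by induction that, at each vanishing node, $W_v$ is the coefficient of $x_i$ in $L_v$. This holds at the inputs and is inherited by gates whose parents all vanish. Any other vanishing gate has two nonvanishing parents, whose forms are proportional by assumption. Such a gate is null and has $W_v=0$. The induction yields $W_{z_\ell}=0$, a contradiction.

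For generic $\xi$, each vanishing node is null or has direction $x_i$. This gives the proper gate of the second claim. Next, take a path of vanishing nodes from $x_i$ to $z_\ell$, and let $d_i$ follow its last non-null node. Since $d_i$ is null and has one parent of direction $x_i$, it has two. ∎

We also need a counting fact.

**Lemma 5.4.** *Suppose that $k$ distinct null nodes have no null parent, and that each has a null path to $z_\ell$. Then these paths contain at least $k-1$ further gates, each with both parents on the paths.*

*Proof.* The paths contain a tree rooted at $z_\ell$ whose leaves are the $k$ given nodes. Each node has at most two parents, so exactly $k-1$ nodes have two parents in the tree. ∎

### 5.3 Sums of $n$ terms

**Proposition 5.5.** *Suppose that $z_\ell$ is null, $L_{z_h}=\Phi$, and all tests $(\xi,x_i)$ are passed. Then there are at least $3n-3$ proper gates.*

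*Proof.* We use induction on $n$, the case $n=1$ being trivial. Say that a proper gate *uses* $x_i$ if one of its parents has direction $x_i$. Let $U$ be the set of proper gates that use some variable.

The parents of a proper gate outside $U$ have the directions of earlier proper gates. Hence the forms of the gates in $U$ span the forms of all proper gates. By Lemma 5.3, this span contains every $x_i$, so $|U|\ge n$.

The first proper gate of the program uses two variables. There are thus at least $n+1$ uses, and some variable $x_i$ is used by two proper gates. Lemma 5.3 supplies a third proper gate, of direction $x_i$.

Set $x_i=0$. These three gates cease to be proper, and no gate becomes proper. The hypotheses remain true for the other $n-1$ variables. ∎

**Theorem 5.6.** *The lower bounds (a)–(d) of Theorem 1.1 hold.*

*Proof.* *(a)* The test of $x_i$ at a generic point of $x_i=0$ requires an output that is null or has direction $x_i$. There are two outputs and $n\ge3$ variables, so one output is null. We name it $z_\ell$.

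Proposition 5.5 gives $3n-3$ proper gates. Lemma 5.3 gives $n$ distinct null gates $d_i$, and Lemma 5.4 gives $n-1$ more. The total is $5n-4$.

*(b)* Test a low word $\ell_i$ at a generic point of the whole space. Only null nodes vanish there, so one output is null, and again we name it $z_\ell$. The test shows that

$$\text{the null paths from }\ell_i\text{ to }z_\ell\text{ have total weight }1. \tag{3}$$

Apply Lemma 5.4 to $d_1,\dots,d_n,\ell_1,\dots,\ell_n$. We obtain $(3n-3)+n+(2n-1)=6n-4$ gates, each of them proper or null.

In (c) and (d), the additional requirement forces the null output to be the one designated as $z_\ell$.

*(c)* Suppose there is no further gate. Then no non-null gate has a null parent, so every path from $\ell_1$ is null. Set $\ell_1=1$ and all other inputs to zero. By (3), $z_\ell=1$, which violates the requirement.

*(d)* Test $\ell_1$ at a generic point of the hyperplane $\Phi=0$. The vanishing nodes are those that are null or have direction $\Phi$, and they include both outputs. Lemma 5.2 and the condition $|z_\ell|=O(u)|z_h|$ give $W_{z_\ell}=0$ and $W_{z_h}=1$.

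Comparing $W_{z_\ell}=0$ with (3), we find a path of vanishing nodes from $\ell_1$ to $z_\ell$ that is not null. The node after its last non-null node is a null gate $d_0$ whose parents have direction $\Phi$. Including $d_0$ in Lemma 5.4 raises the number of null gates to $3n+1$.

Since $W_{z_h}=1$, there is also a path from $\ell_1$ to $z_h$. It contains a non-null gate with a null parent, and this gate is not proper. The total is $(3n-3)+(3n+1)+1=6n-1$. ∎

The tests can be made explicit. Take $n=2$ and a program of at most ten additions and subtractions without constants. We may use integer points with coordinates of magnitude at most 11, and $\epsilon=2^{-12}u$. A failed test then produces an error of at least $\epsilon$. Thus, for each $p\ge24$, no such program always returns a normalized sum with error at most $100u^2(|X_1|+|X_2|)$.

### 5.4 Addition with a relative error bound

**Theorem 5.7.** *The lower bounds (e) and (f) of Theorem 1.1 hold.*

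*Proof.* Part (f) follows from (e) by deleting the final FastTwoSum, so we prove (e). Write $x,y$ for the high words and $a,b$ for the low words. The proof of (b) applies, so we may assume that $z_\ell$ is null and $L_{z_h}=x+y$.

Call a node *inner* if it is null or has direction $x+y$, and *outer* otherwise. An inner gate has either only inner parents or two outer parents. In the second case we call it an *entry*.

*Step 1: five gates.* Lemma 5.3 gives two outer gates, of directions $x$ and $y$. It also gives two null entries $d_x,d_y$ with null paths to $z_\ell$. The first gate of direction $x+y$ is a third entry.

*Step 2: a reduced program.* Delete the outer nodes and introduce a new input $s$. Replace each entry of form $\mu(x+y)$ by a gate computing $\mu s$, which has no parent if $\mu=0$. This gives a linear program $\Pi$ with inputs $s,a,b$.

Fix a large integer $K$, and run the original program on the normalized inputs

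$$x=1,\qquad y=-1+s,\qquad s\in\{0,\,2^Ku\},\qquad|a|,|b|\le2^{-K}u .$$

If $K$ and then $p$ are large enough, every $L_v(x,y)$ belongs to $\mathbb F$. By induction and (1), every argument and every result lies within $C2^{-K}u$ of the corresponding $L_v(x,y)$, where $C$ depends only on the program.

At an outer node, $L_v(x,y)$ is bounded away from zero. For large $K$ the perturbation is therefore absorbed, and the node has exactly this value. Hence the entries have the values $\mu s$, and the inner nodes perform a run of $\Pi$.

The exact sum is $s+a+b$. By scaling, $\Pi$ has relative error $o(u)$ on all inputs $(0,a,b)$, and on the inputs $(1,a,b)$ with $|a|,|b|\le4^{-K}$.

*Step 3: eight gates in $\Pi$.* In this step the variables are $s,a,b$, and all terminology refers to $\Pi$. By Step 2, the output forms add up to $\Phi=s+a+b$. By Lemma 5.2, $\Pi$ passes the tests at the three unit vectors and at generic points $(1,\lambda,0)$ and $(1,0,\lambda)$ with $\lambda$ small.

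The coefficient of $s$ in the form of $z_h$ is 1, so $z_h$ vanishes at neither generic point. Hence $z_\ell$ vanishes at both and is null. Lemmas 5.3 and 5.4 give three null gates, and proper gates of directions $a$ and $b$.

There is also a proper gate of direction $\Phi$. Further, the first proper gate $g$ has a form involving exactly two variables. Let $c$ be the third variable.

Suppose these four are the only proper gates. Then the only directions involving $c$ are $c$ and $\Phi$. Apply the first part of Lemma 5.3 at the unit vector of $c$. Some proper gate does not involve $c$ although both its parents do. These parents have directions $c$ and $\Phi$, so the gate has direction $\Phi-c$. It can only be $g$. But the parents of $g$ do not involve $c$, a contradiction.

There are therefore at least five proper gates. With the three null gates, we have eight gates, each with two parents reachable from the inputs of $\Pi$. None of them is an entry.

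*Step 4: two more gates.* The nodes $d_x,d_y$ are not reachable from the inputs of $\Pi$, whereas $z_\ell$ is. Consider their successors on their paths to $z_\ell$. If these differ, we have two gates with an unreachable parent. If they coincide, that gate is itself unreachable, and it and its successor are two such gates. In either case, the two gates are not entries and were not counted in Step 3.

The total is $5+8+2=15$. ∎

This completes the proof of Theorem 1.1.

## 6 Complex double-word multiplication

### 6.1 Algorithm

Each component of $(A+iB)(C+iD)$ is a sum of two DW products. More generally, let $S=\sum_{j=1}^nX_jY_j$, where $X_j=h_j+\ell_j$ and $Y_j=h_j'+\ell_j'$ are normalized. After SplitSum, a single FMA per term accounts for both the rounding of the product and its share of the summation error.

> **Algorithm 4: DWDot$(X_1,Y_1,\dots,X_n,Y_n)$**
>
> 1. for each $j$: $\pi_j\leftarrow\mathrm{RN}(h_jh_j')$
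> 2. $(z_h,t_1,\dots,t_n)\leftarrow\mathrm{SplitSum}(\pi_1,\dots,\pi_n)$
> 3. for each $j$: $e_j\leftarrow\mathrm{RN}(h_jh_j'-t_j)$; $\ e_j\leftarrow\mathrm{RN}(h_j\ell_j'+e_j)$; $\ e_j\leftarrow\mathrm{RN}(\ell_jh_j'+e_j)$
> 4. $z_\ell\leftarrow$ left-to-right floating-point sum of $e_1,\dots,e_n$
> 5. return $(z_h,z_\ell)$

The cost is $8n-4$ operations. For floating-point factors it is $6n-4$, compared with $10n-8$ for the FMA version of Dot2 [8] before its final addition.

### 6.2 Error analysis

**Theorem 6.1.** *With $T=\sum|X_jY_j|$, Algorithm 4 (DWDot) satisfies*

$$|Z-S|\lesssim(n^2+6n+6)u^2T .$$

*For $n=2$, $\mathrm{FastTwoSum}(z_h,z_\ell)$ is error-free. If moreover $S\ne0$ and $\kappa=T/|S|$, then*

$$\frac{|Z-S|}{|S|}\le(10\kappa+10)u^2+O(\kappa u^3).$$

*Proof.* By Theorem 3.3,

$$S-z_h=\sum_j\bigl((h_jh_j'-t_j)+h_j\ell_j'+\ell_jh_j'+\ell_j\ell_j'\bigr).$$

Put $\Delta=\sum|\pi_j-t_j|$. For $k=1,2,3$, the magnitudes of the results of the $k$-th FMA in line 3 add up to $\lesssim\Delta+kuT$. The omitted terms $\ell_j\ell_j'$ contribute $\lesssim u^2T$. Hence

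$$\Bigl|z_h+\sum e_j-S\Bigr|\lesssim3u\Delta+7u^2T .$$

Line 4 adds an error $\lesssim(n-1)u(\Delta+3uT)$. Inserting $\Delta\lesssim(n+1)uT$ proves the first bound.

For $n=2$, we have $\Delta\le3u|z_h|$ and $|S-z_h|\lesssim3uT+u|z_h|$. The error of line 4 is then at most $3u^2T+u^2|z_h|+O(u^3T)$. The total is $10u^2(T+|z_h|)+O(u^3T)$, and $|z_h|=|S|+O(uT)$.

Finally, let $m=\max(|\pi_1|,|\pi_2|)$. Then $\Delta\le6um$ and $|z_\ell|\le12u(1+u)^5m\le m/2$. Either $|z_h|\ge m/2$, or $z_h\in\frac12\mathrm{ulp}(m)\mathbb Z$ by Sterbenz's lemma. Lemma 2.1 applies in both cases. ∎

### 6.3 Comparison of error bounds and operation counts

The table gives leading-order bounds and counts for one normalized component of a complex product. In its first three rows, the two products are left unnormalized.

| Method | Relative error bound | Operations |
|---|---|---|
| Madd [1] | $(3+5\kappa)u^2$ | 30 |
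| BackAdd | $(3+5\kappa)u^2$ | **28** |
| Sloppy addition [1] | $12\kappa u^2$ | 21 |
| DWDot and FastTwoSum | $(10+10\kappa)u^2$ | **15** |

The second row follows from Theorem 4.1, since the five-operation products of [1] have relative error at most $5u^2$ and overlap $3+O(u)$. In the last row, two of the six saved operations come from ordinary chaining of FMAs, and four come from SplitSum.

A full complex product thus takes 30 operations instead of 42. Using the same method for the two numerators reduces the cheapest complex division of [1] from 97 to 85 operations.

## 7 Related work

### 7.1 Minimal algorithms

The closest result is the minimality of TwoSum, proved by Kornerup, Lefèvre, Louvet and Muller [10] by enumerating programs. They also show that five operations suffice when minimum- and maximum-magnitude instructions are available. Some restriction on the instruction set, such as ours, is therefore needed.

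Zhang and Aiken [6] study networks of complete TwoSum gates and additions, a class that contains Madd. Our savings come from interleaving the operations inside such gates. For normalized inputs, their bound $2u^2$ is sharper than the one proved here.

The induction in Proposition 5.5 uses the substitution method of algebraic complexity, which goes back to Pan [15]. Demmel, Dumitriu and Holtz [16] study the nodes of a computation that vanish on a variety, in order to decide whether accurate evaluation is possible in the $1+\delta$ model.

### 7.2 Summation and sums of products

Boldo, Graillat and Muller [18] analyse TwoSum under other rounding functions. Lemma 3.2 instead changes the grid to which the sum is rounded.

Splitting summands into parts with an exact sum underlies the algorithms of Rump, Ogita and Oishi [11] and of Rump [12]. These have low counts per term, but they first derive an offset from the magnitudes of the data, which puts them outside our model. Ozaki and Koizumi compute a product residual with one FMA under a dominance condition on the accumulator; see the account in [13, Section 3.2]. Algorithm 4 uses the same device without that condition.

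Kouya [13] gives a commutative DW multiply–add in 17 operations. Taking $n=2$ and $Y_2=1$ in Algorithm 4 and normalizing gives a noncommutative one in 13. Graillat, Muller and Ogita [14] treat a different task, rounding a sum of two DW numbers correctly to one word, with at most 25 operations and four tests.

## 8 Conclusion

For precision-independent programs of additions, multiplications and FMAs, we have determined the exact cost of floating-point and DW summation with error of order $u^2$. The threshold is sharp: with one operation fewer than the minimum, even an error $o(u)$ is out of reach. The sloppy addition is optimal for its task, whereas Sum2 for $n\ge3$ and the 20-operation accurate additions are not.

Several questions remain. We have not excluded a normalized accurate addition with 15 to 17 operations that does not end with FastTwoSum. For an unnormalized sum of $n\ge2$ DW products, fixing one factor of each product to 1 shows only that the minimum lies between $6n-4$ and $8n-4$. Precision-dependent constants and division are outside our lower bounds. Finally, our results concern operation counts rather than latency, and the new algorithms have not been implemented or timed.
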